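# CRITICAL BLOCK SIZES FOR $\mathbb L_\alpha$ PROPAGATION OF CHAOS IN FEYNMAN–KAC AND GENETIC MODELS

Claude

*Autonomous unpublished manuscript*

Del Moral and Miclo proved that, for dominated mutations, the relative density of $q$ particles among $N$ in a genetic model tends to $1$ in $\mathbb L_\alpha$ when $q$ is a small multiple of $\log N$. We consider fitness functions bounded above and below, and mutations with densities. For $2\le\alpha\le\infty$, we give a necessary and sufficient condition for this convergence to hold at every time, on any regular scale of block sizes between $\log N$ and $N$ ($\sqrt N$ if $\alpha=\infty$). Without domination the logarithm can be optimal: for Gaussian mutations with a square root drift and $1<\alpha<\infty$, the error explodes at an explicit multiple of $\log N$, uniformly in time. For noisy observations of the founders after $n$ generations, $\mathbb L_2$ convergence for all $q=o(N)$ is equivalent to an $n$-fold iterated exponential moment.

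*Key words and phrases.* Genetic algorithms, Feynman–Kac formula, propagation of chaos, Rényi divergence, historical process, lower bounds.

## 1. Introduction

Genetic particle systems are used to sample Feynman–Kac distributions in filtering, physics and population genetics. A basic question is how many of the $N$ particles may be treated as an independent sample. Del Moral and Miclo [6] studied this question in total variation, in relative entropy and in the $\mathbb L_\alpha$ norm of the density. The last distance is the one that transfers estimates of rare events from independent samples to particles, through Hölder's inequality. Their bound for it covers blocks of size $q_0\log N$ and requires a domination condition on the mutations. We determine how far both the conclusion and the hypothesis can be improved.

The obstruction is genealogical. With probability roughly $N^{1-q}$, all $q$ particles have the same parent. This event is negligible in total variation, but it may dominate the $\mathbb L_\alpha$ norm. For the historical process, more remote common ancestors also count, and they change the answer.

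Section 1.1 describes the model, Section 1.2 states the results, and Section 1.3 discusses earlier work.

We write $\|\cdot\|_{r,\mu}$ for the norm of $\mathbb L_r(\mu)$ and $\alpha'$ for the conjugate exponent of $\alpha$. The set of partitions of $[r]=\{1,\dots,r\}$ is $\Pi_r$. A partition $\pi$ has $|\pi|$ blocks, of which $s(\pi)$ are singletons. We put $(N)_j=N!/(N-j)!$. Positive constants $c,C$ may change from line to line. They may depend on the model, on $\alpha$ and, outside Section 4, on the time $n$. They never depend on $N$, $q$ or the order $r$ of a moment.

### 1.1. Genetic models and sibling densities

Let $X$ be a Markov chain on measurable spaces $E_n$, with initial law $\eta_0$ and transitions $K_n$ from $E_{n-1}$ to $E_n$. We always assume that the positive fitness functions $g_n$ satisfy

$$(\mathscr G)\qquad a_n=\sup g_n/\inf g_n<\infty\quad\text{for all }n.$$

For a probability $\mu$ on $E_n$, let $\widehat\mu=g_n\mu/\mu(g_n)$. The Feynman–Kac flow is $\eta_n=\widehat\eta_{n-1}K_n$. We normalize so that $\eta_n(g_n)=1$. Then $a_n^{-1}\le g_n\le a_n$ and $\eta_n=\eta_{n-1}Q_n$, where $Q_n=g_{n-1}K_n$. When $n$ is fixed, $a$ stands for $\max_{p\le n}a_p$.

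The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Each individual of generation $n$ independently chooses parent $i$ with probability proportional to $g_{n-1}(\xi^i_{n-1})$, and then mutates according to $K_n$. The empirical measure of generation $n$ is $m_n$. Consider the condition

$$(\mathscr A)_n\qquad K_n(x,dy)=k_n(x,y)\,\eta_n(dy)\quad\text{with }k_n\text{ jointly measurable}.$$

Under it, set $f_n(y)=\widehat m_{n-1}(k_n(\cdot,y))$, and put $f_0=1$. The density of $(\xi_n^1,\dots,\xi_n^q)$ with respect to $\eta_n^{\otimes q}$, and the error we study, are

$$\rho_n^{N,q}=\mathbb E\,f_n^{\otimes q},\qquad \Delta_n^{N,q}=\|\rho_n^{N,q}-1\|_\alpha\qquad(1\le q\le N).\tag{1}$$

Here $\|\cdot\|_\alpha$ refers to the appropriate tensor power of $\eta_n$. The density of $r$ siblings, and its norm, are

$$S_{n,r}(y)=\int\widehat\eta_{n-1}(dx)\prod_{i=1}^rk_n(x,y_i),\qquad\sigma_n(r)=\|S_{n,r}\|_\alpha\in[1,\infty].\tag{2}$$

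By Jensen's inequality, $\Delta_n^{N,q}$ is nondecreasing in $q$ and $\sigma_n(r)$ is nondecreasing in $r$.

The hypotheses of [6] are the following.

- $(\mathscr K)_\alpha$: for all $n\ge1$, $(\mathscr A)_n$ holds with $k_n>0$ and $\sup_xk_n(x,\cdot)\in\mathbb L_\alpha(\eta_n)$.
- $(\mathscr U)$: in addition, $\sup_na_n<\infty$ and $\sup_{n,x,y}|\log k_n(x,y)|<\infty$.

Under $(\mathscr K)_\alpha$, Theorem 1.1 of [6] gives $\Delta_n^{N,q}\le e^{Cq}/N$. Under $(\mathscr U)$, the constant does not depend on $n$.

### 1.2. Statement of the main results

Put $\kappa=1$ if $\alpha<\infty$ and $\kappa=2$ if $\alpha=\infty$. A *scale* is a continuous function $R:[1,\infty)\to[1,\infty)$ such that $R(t)/t^\kappa$ is nondecreasing and $R(t)\le e^{Ct}$. It represents the population needed for a block of size $t$. Its inverse ranges from order $\log N$ to order $N^{1/\kappa}$.

Constants may depend on $R$, and those inside $R$ are at least $1$. We often absorb factors using $R(Mt)\ge MR(t)$ for $M\ge1$.

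**Theorem 1.1.** *Assume $(\mathscr G)$, and $(\mathscr A)_n$ for all $n\ge1$. Let $2\le\alpha\le\infty$ and let $R$ be a scale. If one of the following properties holds for every $n\ge1$, then all of them hold for every $n\ge1$.*

1. *There is $C$ such that $\sigma_n(r)\le R(Cr)^r$ for all $r\ge1$.*
2. *There is $C$ such that $\Delta_n^{N,q}\le Cq^\kappa/N$ whenever $R(Cq)\le N$.*
3. *$\Delta_n^{N,q(N)}\to0$ whenever $q(N)=o(R^{-1}(N))$.*
4. *$\limsup_N\Delta_n^{N,q(N)}<\infty$ whenever $q(N)=o(R^{-1}(N))$.*

Property 1 concerns one mutation step of the limiting model and does not involve the particle system. It gives the exact limits under the hypotheses of [6].

**Corollary 1.2.** *Let $2\le\alpha\le\infty$ and $n\ge1$, and assume $(\mathscr G)$ and $(\mathscr K)_\alpha$. Then $\Delta_n^{N,q}\le Cq^\kappa/N$ for $q^\kappa\le N/C$. Under $(\mathscr U)$, $C$ does not depend on $n$.*

*If $K_n(\cdot,A)$ is not $\eta_{n-1}$-a.s. constant for some set $A$, then also $\Delta_n^{N,q}\ge cq^\kappa/N$ for $2\le q\le N$.*

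In particular, the block size $q_0\log N$ in the uniform $\mathbb L_\infty$ statement of [6, Corollary 1.2] can be raised to $o(\sqrt N)$, and no further.

Example 2.2 of [6] has Gaussian mutations with a bounded drift. An unbounded drift violates $(\mathscr K)_\alpha$, and the logarithm can then be exactly right.

**Theorem 1.3.** *Let $E_n=\mathbb R$, $\eta_0=\mathcal N(0,1)$ and $K_n(x,\cdot)=\mathcal N(b(x),1)$. Suppose that $b$ is Borel and locally bounded, with $b(x)^2/|x|\to\tau\in(0,\infty)$ as $|x|\to\infty$, and that $\sup_na_n<\infty$. For $1<\alpha<\infty$ put*

$$q_*=\frac{8}{(\alpha-1)^2\tau^2}.$$

*For each $\delta\in(0,1)$ there is $c>0$ such that, for all large $N$,*

$$q\le(1-\delta)q_*\log N\ \Longrightarrow\ \sup_{n\ge1}\Delta_n^{N,q}\le N^{-c},$$

$$q\ge(1+\delta)q_*\log N\ \Longrightarrow\ \inf_{n\ge1}\Delta_n^{N,q}\ge e^{cq^2}.$$

For instance, with $b(x)=(1+x^2)^{1/4}$ the $\chi^2$ divergence explodes at $8\log N$ particles. Example 4.3 shows that every power $N^\gamma$, $0<\gamma<1$, also occurs as a critical size, up to a factor $N^{o(1)}$.

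We turn to genealogies. Fix $n\ge1$ and consider the following situation.

- $(\mathscr H)_n$: for $p<n$, $X_p=(X'_0,\dots,X'_p)$ is a path-valued chain, and $K_n(x,\cdot)$ depends only on the initial coordinate $x'_0$.

Up to time $n-1$, the particles form the historical process of [6, Section 2]. Then $\xi_n^i$ is a noisy observation of the founder of the $i$th line, as in regularized smoothing of an initial state. Let $e_p$ be the $p$-fold iterate of $t\mapsto e^t-1$. Let $\ell_p$ be its inverse, the $p$-fold iterate of $\log(1+t)$, with $e_0(t)=\ell_0(t)=t$.

**Theorem 1.4.** *Fix $n\ge1$ and assume $(\mathscr G)$, $(\mathscr A)_n$ and $(\mathscr H)_n$. Let $2\le\alpha\le\infty$ and let $R$ be a scale. Each of properties 2, 3 and 4, at this time $n$, is equivalent to the existence of $C$ such that*

$$\sigma_n(r)^{1/r}\le\frac{\ell_{n-1}(r)}{r}\,R(Cr)\qquad\text{for all }r\ge1.\tag{3}$$

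For integer $\alpha$, both criteria become integrability conditions on

$$H_n(x_1,\dots,x_\alpha)=\Big(\int\prod_{i=1}^\alpha k_n(x_i,y)\,\eta_n(dy)\Big)^{1/\alpha}.$$

**Corollary 1.5.** *Let $\alpha\ge2$ be an integer.*

*(a) In the setting of Theorem 1.1, $\Delta_n^{N,q}\to0$ for every $n$ and every $q=o(N)$ if and only if, for every $n\ge1$, $\eta_{n-1}^{\otimes\alpha}(e^{\lambda H_n})<\infty$ for some $\lambda>0$.*

*(b) In the setting of Theorem 1.4, $\Delta_n^{N,q}\to0$ for every $q=o(N)$ if and only if $\eta_{n-1}^{\otimes\alpha}(e_n(\lambda H_n))<\infty$ for some $\lambda>0$.*

Thus each generation between the founders and the observation costs one more exponential.

### 1.3. Notes and contents

Work on Feynman–Kac models after [6] has mostly concerned weaker distances. Total variation bounds of order $q^2/N$ and expansions in $1/N$ are found in [4, Chapter 8], [5] and [7]. Chan, Del Moral and Jasra [3] obtain two-sided multiplicative bounds for one particle, and bounds on product test functions for fixed $q$. Karjalainen, Lee, Singh and Vihola [10] reach $q=o(N)$ in total variation, uniformly in time, under strong mixing.

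For mean field Gibbs measures and diffusions, increasing blocks were treated in entropy by Ben Arous and Zeitouni [2], and with the sharp rate by Lacker [12]. Hess-Childs and Rowan [9] prove $\chi^2$ bounds for diffusions with bounded interactions. Zhang [14] proves Rényi bounds for weakly interacting stationary diffusions, and computes a Gaussian example whose divergence can be infinite for blocks proportional to $N$. We know of no earlier necessary and sufficient condition for $\mathbb L_\alpha$ propagation of chaos in genetic models, and of no sharp logarithmic threshold for them.

Several tools are borrowed. The expansion (8) is Hoeffding's decomposition, and orthogonal expansions of this kind are used for diffusions in [9]. Formula (11) is a form of the coalescent representation of Del Moral, Patras and Rubenthaler [7]. The two-chain argument in Lemma 4.4 follows Kleptsyna and Veretennikov [11] and Douc, Fort, Moulines and Priouret [8].

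We do not obtain a general criterion for $\alpha<2$, nor a version of Theorem 1.1 that is uniform in time.

Section 2 proves the genealogical lower bounds. Section 3 proves the matching upper bounds and the corollaries. Section 4 treats Gaussian mutations.

## 2. Genealogies and lower bounds

### 2.1. Counting ancestral trees

Let $T_p(r)$ be the number of sequences of $p$ partitions of $[r]$, each refining the next, with equality allowed. These are Bell's iterated exponential integers [1]. They satisfy

$$T_0=1,\qquad T_{p+1}(r)=\sum_{\pi\in\Pi_r}T_p(|\pi|).$$

The recursion composes the exponential generating function with $e^t-1$. Hence $\sum_{r\ge1}T_p(r)t^r/r!=e_{p+1}(t)$.

**Lemma 2.1.** *For $p\ge0$ and $r\ge1$,*

$$\Big(\frac{(3e)^{-p}}{\ell_p(r)}\Big)^r\le\frac{T_p(r)}{r!}\le\Big(\frac e{\ell_p(r)}\Big)^r.\tag{4}$$

*Proof.* For the upper bound, evaluate the generating function at $t=\ell_p(r)$, where it equals $e^r-1$.

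The lower bound is clear for $p=0$. Suppose it holds for $p$. Put $s=\lceil\ell_1(r)\rceil$ and $j=\lceil r/s\rceil$, and write $r=r_1+\dots+r_j$ with $1\le r_i\le s$. The coefficients of $e_{p+2}$ dominate those of $(e_{p+1})^j/j!$, so

$$\frac{T_{p+1}(r)}{r!}\ge\frac1{j!}\prod_{i=1}^j\frac{T_p(r_i)}{r_i!}\ge\frac1{j!}\Big(\frac{(3e)^{-p}}{\ell_p(s)}\Big)^r.$$

Now $j!\le r^{j-1}\le e^r$. Also $s\le3\ell_1(r)$, so $\ell_p(s)\le3\ell_{p+1}(r)$ by concavity. $\square$

In particular, (3) is equivalent to $T_{n-1}(r)\sigma_n(r)\le R(Cr)^r$ for some $C$ and all $r$.

### 2.2. Blocks with a single ancestor

**Proposition 2.2.** *Under $(\mathscr G)$ and $(\mathscr A)_n$, for $q\le N$,*

$$\rho_n^{N,q}\ge N(aN)^{-q}\,\mathbb E\,k_n(\xi_{n-1}^1,\cdot)^{\otimes q}\ge c^qN^{1-q}S_{n,q}.\tag{5}$$

*If $(\mathscr H)_n$ also holds, then*

$$\rho_n^{N,q}\ge c^qN^{1-q}\,T_{n-1}(q)\,S_{n,q}.\tag{6}$$

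*Proof.* Given the past, each possible parent is chosen with probability at least $1/(aN)$. Keeping only the events on which all $q$ parents coincide gives the first inequality. Next, $\mathbb Em_p\ge a^{-1}(\mathbb Em_{p-1})Q_p$. So the law of $\xi^1_{n-1}$ dominates $a^{-n}\widehat\eta_{n-1}$, and (5) follows.

For (6), condition on $\xi_0$ and fix a founder $i$. We claim that any $j$ prescribed individuals of generation $p$, where $1\le p\le n$, all descend from $i$ with probability at least

$$(ea)^{-pj}N^{-j}T_{p-1}(j).$$

This is clear for $p=1$. In generation $p+1$, each assignment of parents to the $j$ individuals has conditional probability at least $(aN)^{-j}$. The number of assignments that induce a given partition $\pi$ is $(N)_{|\pi|}\ge(N/e)^{|\pi|}$. By induction, the probability is at least

$$(aN)^{-j}\sum_{\pi\in\Pi_j}e^{-|\pi|}(ea)^{-p|\pi|}T_{p-1}(|\pi|)\ge(ea)^{-(p+1)j}N^{-j}T_p(j).$$

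This proves the claim.

On this event, with $p=n$ and $j=q$, the $q$ observations are drawn independently from the law determined by $\xi_0^i$. Sum over the $N$ founders and integrate over $\xi_0$. The initial marginal of $\widehat\eta_{n-1}$ lies between $a^{-n}\eta_0$ and $a^n\eta_0$, so we obtain (6). $\square$

*Proof of necessity in Theorems 1.1 and 1.4.* If $q=o(R^{-1}(N))$, then for every $M$ we eventually have $(Mq)^\kappa\le R(Mq)\le N$. Hence property 2 implies property 3, which implies property 4.

Let $w=\sigma_n$ for Theorem 1.1 and $w=T_{n-1}\sigma_n$ for Theorem 1.4. In both cases Proposition 2.2 gives

$$\|\rho_n^{N,q}\|_\alpha\ge(c/N)^qw(q).$$

Suppose that no bound $w(r)\le R(Cr)^r$ holds. For each $j$ choose $r_j$ with $w(r_j)>R(j^2r_j)^{r_j}$, and put $N_j=\lceil R(jr_j)\rceil$. Then

$$N_j\to\infty,\qquad r_j\le R^{-1}(N_j)/j,\qquad R(j^2r_j)\ge jN_j/2.$$

Therefore $\|\rho_n^{N_j,r_j}\|_\alpha\ge(cj/2)^{r_j}\to\infty$. Take $q(N_j)=r_j$ along a strictly increasing subsequence of $(N_j)$, and $q(N)=1$ elsewhere. This sequence violates property 4. $\square$

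## 3. Strong propagation of chaos

We use two estimates from [6, Lemma 3.6 and Theorem 1.1]. Under $(\mathscr G)$, for $|\varphi|\le1$,

$$\|m_n(\varphi)-\eta_n(\varphi)\|_{4,\mathbb P}\le C/\sqrt N,\qquad|\mathbb Em_n(\varphi)-\eta_n(\varphi)|\le C/N.\tag{7}$$

We also put $Z_n=\prod_{p<n}m_p(g_p)\in[a^{-n},a^n]$. Successive conditioning gives $\mathbb E[Z_nm_n]=\eta_n$, and (7) gives $\|Z_n-1\|_{2,\mathbb P}\le C/\sqrt N$.

### 3.1. Centered moments

Let $D_{n,r}=\mathbb E(f_n-1)^{\otimes r}$, with $D_{n,0}=1$. For $r\ge1$ this function has mean zero in each variable, and

$$\rho_n^{N,q}(y)=\sum_{A\subset[q]}D_{n,|A|}(y_A).\tag{8}$$

Both upper bounds will follow from the estimate

$$\|D_{n,r}\|_\alpha\le\big(R(Cr)/N\big)^{r/2}\qquad\text{whenever }r\ge1\text{ and }R(Cr)\le N.\tag{9}$$

Unlike a direct bound on the density, (9) tolerates the loss of factors $C^r$. The first lemma lets us remove a random weight, such as the normalization in the selection step, by doubling the number of variables.

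**Lemma 3.1.** *Let $\mu$ be a probability, and let $U(\omega,y)$ be jointly measurable with $\mu(|U|)$ bounded. For every square integrable random variable $W$,*

$$\|\mathbb E[WU]\|_{\alpha,\mu}\le\|W\|_{2,\mathbb P}\,\|\mathbb E[U\otimes U]\|_{\alpha,\mu\otimes\mu}^{1/2}.$$

*Proof.* Let $\psi$ be bounded with $\|\psi\|_{\alpha',\mu}\le1$. By the Cauchy–Schwarz inequality,

$$\big(\mathbb E[W\mu(U\psi)]\big)^2\le\mathbb EW^2\int\mathbb E[U\otimes U]\,(\psi\otimes\psi)\,d\mu^{\otimes2}.$$

Apply Hölder's inequality and take the supremum over $\psi$. $\square$

**Lemma 3.2.** *For $2\le\alpha\le\infty$, (9) implies property 2 at time $n$.*

*Proof.* Since $\mathbb E[Z_n(f_n-1)]=0$, we have $D_{n,1}=\mathbb E[(1-Z_n)(f_n-1)]$. Lemma 3.1 and (9) with $r=2$ give $\|D_{n,1}\|_\alpha\le C/N$ for large $N$.

Let $C_0$ be the constant in (9), and suppose $R(C_0q)\le N$. For $r\le q$ put

$$u_r=(q/r)^\kappa R(C_0r)/N.$$

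Because $R$ is a scale, $u_r\le u_q$ and $u_r\le C^rq^\kappa/N$.

Suppose first that $\alpha<\infty$. We use the inequality $\|V+W\|_\alpha^2\le\|V\|_\alpha^2+(\alpha-1)\|W\|_\alpha^2$, valid for $\alpha\ge2$ when $\mathbb E(W\mid V)=0$ [13, Proposition 2.1]. Apply it to (8), one coordinate at a time. With $\binom qr\le(eq/r)^r$, this gives

$$(\Delta_n^{N,q})^2\le\sum_{r=1}^q(\alpha-1)^r\binom qr\|D_{n,r}\|_\alpha^2\le\frac{Cq}{N^2}+\sum_{r=2}^q(Cu_r)^r\le\frac{q^2}{N^2}\Big(C+\sum_{r\ge2}C^ru_q^{r-2}\Big).$$

For $\alpha=\infty$, the triangle inequality gives

$$\Delta_n^{N,q}\le\frac{Cq}N+\sum_{r=2}^q(e^2u_r)^{r/2}\le\frac{q^2}N\Big(C+\sum_{r\ge2}C^ru_q^{r/2-1}\Big).$$

If $R(MC_0q)\le N$, then $u_q\le1/M$. Both series are bounded when $M$ is large enough. $\square$

**Lemma 3.3.** *Suppose that $0\le w(j)\le R(C_0j)^j$ for all $j\ge1$. There is $C$ such that, whenever $R(Cr)\le N$,*

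$$\sum_{\pi\in\Pi_r}\Big(\frac{R(C_0r)}N\Big)^{s(\pi)/2}\prod_{B\in\pi}N^{1-|B|}w(|B|)\le\Big(\frac{R(Cr)}N\Big)^{r/2}.$$

*Proof.* Put $v=R(C_0r)/r$ and $x=rv/N\le1$. For $j\le r$ we have both $R(C_0j)\le jv$ and $R(C_0j)\le C^j$. Hence $w(j)\le C^jj!\,v^{j-1}$.

A partition with $l$ blocks has $s(\pi)\ge2l-r$. Moreover,

$$\sum_{|\pi|=l}\ \prod_{B\in\pi}|B|!=\binom{r-1}{l-1}\frac{r!}{l!}\le2^rr^{r-l}.$$

The partitions with $l$ blocks therefore contribute at most $C^rx^{l-r/2}x^{r-l}=C^rx^{r/2}$. Sum over $l$ and absorb the constants into $R$. $\square$

Below we write $\bar k(x,y)=g_{n-1}(x)(k_n(x,y)-1)$. Thus

$$f_n-1=\frac{m_{n-1}(\bar k)}{m_{n-1}(g_{n-1})},\qquad\eta_{n-1}(\bar k(\cdot,y))=0\quad\text{for a.e. }y.$$

Bounding $|k_n-1|$ by $k_n+1$ and expanding the product, we also get

$$\Big\|\int\widehat\eta_{n-1}(dx)\,|k_n(x,\cdot)-1|^{\otimes j}\Big\|_\alpha\le2^j\sigma_n(j).\tag{10}$$

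### 3.2. Time marginals

*End of the proof of Theorem 1.1.* Assume property 1 at all times. By Lemma 3.2 it suffices to prove (9), which we do by induction on $n$. It is trivial for $n=0$.

Let $l=2r$. Lemma 3.1 with $W=m_{n-1}(g_{n-1})^{-r}$ gives

$$\|D_{n,r}\|_\alpha^2\le a^l\,\|\mathbb E\,m_{n-1}(\bar k)^{\otimes l}\|_\alpha.$$

Let $C_0$ be large enough for (9) at time $n-1$, and for $\sigma_n(2j)^{1/2}\le R(C_0j)^j$ for all $j$. Suppose $R(C_0l)\le N$. Grouping equal particle indices, we find

$$\mathbb E\,m_{n-1}(\bar k)^{\otimes l}(y)=\sum_{\pi\in\Pi_l}\frac{(N)_{|\pi|}}{N^l}\int\rho_{n-1}^{N,|\pi|}(x)\,U_\pi(x,y)\,\eta_{n-1}^{\otimes|\pi|}(dx).$$

Here $x$ has one coordinate $x_B$ for each block, and $U_\pi(x,y)=\prod_{B\in\pi}\prod_{i\in B}\bar k(x_B,y_i)$.

Expand $\rho_{n-1}^{N,|\pi|}$ by (8). A term that omits the coordinate of a singleton block contributes zero, because $\bar k$ is centered. Let $W_\pi$ be the sum of the other terms. Each has order at least $s(\pi)$. Since $\alpha\ge2$, the induction hypothesis gives

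$$\|W_\pi\|_{2,\eta_{n-1}^{\otimes|\pi|}}\le2^l\big(R(C_0l)/N\big)^{s(\pi)/2}.$$

Apply Lemma 3.1 again, now on the probability space $(E_{n-1}^{|\pi|},\eta_{n-1}^{\otimes|\pi|})$. The mean of $U_\pi\otimes U_\pi$ factorizes over the blocks. By (10), its norm is at most $C^l\prod_B\sigma_n(2|B|)$. Therefore

$$\|D_{n,r}\|_\alpha^2\le C^l\sum_{\pi\in\Pi_l}\Big(\frac{R(C_0l)}N\Big)^{s(\pi)/2}\prod_{B\in\pi}N^{1-|B|}\sigma_n(2|B|)^{1/2}.$$

Lemma 3.3 now yields (9) at time $n$. $\square$

*Proof of Corollary 1.2.* We have $\sigma_n(r)\le\|\sup_xk_n(x,\cdot)\|_\alpha^r$, so Theorem 1.1 applies with $R(t)=t^\kappa$.

Under $(\mathscr U)$, [4, Theorem 7.4.4] gives $\sup_n\|m_n(\varphi)-\eta_n(\varphi)\|_{r,\mathbb P}\le C\sqrt{r/N}$ for $|\varphi|\le1$ and $r\ge1$. The functions $\bar k$ are uniformly bounded, so Hölder's inequality gives $\sup_n\|D_{n,r}\|_\infty\le(Cr/N)^{r/2}$. Also $\sup_n\|D_{n,1}\|_\infty\le C/N$, by the uniform bound of [6] with $q=1$. The computation in Lemma 3.2 is then uniform in $n$.

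For the lower bound, let $\varphi=1_A/\eta_n(A)-1$ and $\psi=Q_n\varphi$. Then $\psi$ is bounded, $\eta_{n-1}(\psi)=0$ and $\eta_{n-1}(\psi^2)>0$. Put

$$Y=\eta_n(f_n\varphi)=m_{n-1}(\psi)/m_{n-1}(g_{n-1})\ge-1.$$

The particles are conditionally i.i.d., so $\mathbb EY^2\ge a^{-2}\mathbb E\psi(\xi_{n-1}^1)^2/N\ge c/N$.

Under $\eta_n^{\otimes q}$, the function $\sum_{i\ne j}\varphi(y_i)\varphi(y_j)$ is centered and has $\mathbb L_2$ norm at most $Cq$. Its mean under the particle law is $q(q-1)\mathbb EY^2$. Hence $\Delta_n^{N,q}\ge cq/N$ for $q\ge2$.

For $\alpha=\infty$, testing on $A^q$ gives

$$\Delta_n^{N,q}\ge\mathbb E(1+Y)^q-1\ge q\,\mathbb EY+\binom q2\mathbb EY_+^2.$$

By (7), $|\mathbb EY|\le C/N$ and $\mathbb EY^4\le C/N^2$. Hölder's inequality then gives $\mathbb E|Y|\ge c/\sqrt N$, and so $\mathbb EY_+\ge c/\sqrt N$ for large $N$. This proves $\Delta_n^{N,q}\ge cq^2/N$ when $q$ exceeds a constant. The previous bound covers the remaining $q\ge2$. $\square$

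### 3.3. The historical process

The path-valued mutations need not have densities, so the preceding induction is not available. We use the whole genealogy instead.

*End of the proof of Theorem 1.4.* Consider $r$ slots. For $0\le p<n$, let $I_p$ be independent uniform vectors in $[N]^r$, and call $I_p(j)$ the label of slot $j$ at level $p$. Put

$$\iota_p(j)=\min\{i:I_p(i)=I_p(j)\},\qquad\mathcal C_pF(x)=F(x_{\iota_p(1)},\dots,x_{\iota_p(r)}).$$

Given the past, the mean of $m_p^{\otimes r}(F)$ is the average over $I_p$ of $(\widehat m_{p-1}K_p)^{\otimes r}(\mathcal C_pF)$. Also $Z_p\widehat m_{p-1}K_p=Z_{p-1}m_{p-1}Q_p$. Iterating, as in [7], we get

$$\mathbb E\big[Z_{n-1}^rm_{n-1}^{\otimes r}(F)\big]=\mathbb E\big[\eta_0^{\otimes r}\mathcal C_0Q_1^{\otimes r}\mathcal C_1\cdots Q_{n-1}^{\otimes r}\mathcal C_{n-1}F\big].\tag{11}$$

Take $F=\bigotimes_j\bar k(\cdot,y_j)$. The left side is then $\mathbb E(Z_n(f_n-1))^{\otimes r}(y)$.

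Let $\pi_p$ be the partition of $[r]$ into the fibers of $\iota_p\circ\dots\circ\iota_{n-1}$, and let $\pi_n$ consist of singletons. Mutations preserve the founder. Hence the quantity inside the right expectation is bounded in absolute value by

$$a^{nr}\prod_{B\in\pi_0}\eta_0\Big(\prod_{j\in B}|k_n(\cdot,y_j)-1|\Big).$$

By (10), its $\mathbb L_\alpha$ norm is at most $C^r\prod_{B\in\pi_0}\sigma_n(|B|)$.

Call a slot *isolated* if it shares its label at no level. If $j$ is isolated, the same quantity contains the factor $\eta_{n-1}(\bar k(\cdot,y_j))=0$. We claim that

$$\mathbb P(\pi_0=\pi,\ \text{no slot is isolated})\le\Big(\frac{nr}N\Big)^{s(\pi)}\prod_{B\in\pi}N^{1-|B|}T_{n-1}(|B|).\tag{12}$$

Call a slot *active* at level $p$ if it lies in the image of $\iota_{p+1}\circ\dots\circ\iota_{n-1}$. At level $n-1$ all slots are active. For a singleton $\{j\}$ of $\pi$, let $p(j)$ be the highest level at which slot $j$ shares its label. Slot $j$ is active at that level. It cannot share its label there with another active slot, since $\{j\}$ would then merge with another block. So it shares it with an inactive slot.

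Fix the sequence $(\pi_p)$ and the levels $p(j)$, and reveal the labels from level $n-1$ down to level $0$. At level $p$, the active labels produce the prescribed mergers with probability at most $N^{|\pi_p|-|\pi_{p+1}|}$. Given these labels, the $s_p$ singletons with $p(j)=p$ must be matched by distinct inactive slots. This has probability at most $(r/N)^{s_p}$. There are $\prod_BT_{n-1}(|B|)$ sequences and at most $n^{s(\pi)}$ choices of levels. This proves (12).

It follows that

$$\|\mathbb E(Z_n(f_n-1))^{\otimes r}\|_\alpha\le C^r\sum_{\pi\in\Pi_r}\Big(\frac rN\Big)^{s(\pi)}\prod_{B\in\pi}N^{1-|B|}\,T_{n-1}(|B|)\,\sigma_n(|B|).$$

When $R(C_0r)\le N$, we have $r/N\le(R(C_0r)/N)^{1/2}$. So under (3), Lemma 3.3 applies with $w=T_{n-1}\sigma_n$. Use the resulting bound at order $2r$, and apply Lemma 3.1 with $W=Z_n^{-r}\le a^{nr}$. This gives (9), and Lemma 3.2 concludes. $\square$

*Proof of Corollary 1.5.* Let $\mu=\widehat\eta_{n-1}^{\otimes\alpha}$, which is comparable to $\eta_{n-1}^{\otimes\alpha}$. By Fubini's theorem, $\sigma_n(r)^{1/r}=\|H_n\|_{\alpha r,\mu}$. Since $\ell_p(\alpha r)\le\alpha\ell_p(r)$, the two criteria for $R(t)=t$ read

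$$\|H_n\|_{r,\mu}=O(\ell_p(r)),$$

with $p=0$ in (a) and $p=n-1$ in (b). By (4), this holds exactly when the series

$$\mu\big(e_{p+1}(\lambda H_n)\big)=\sum_{r\ge1}\frac{T_p(r)}{r!}\,\mu(H_n^r)\,\lambda^r$$

has a positive radius of convergence. $\square$

## 4. Gaussian mutations

In this section $\eta_0=\mathcal N(0,1)$ and $K_n(x,\cdot)=K(x,\cdot)=\mathcal N(b(x),1)$, with $b(x)^2\le C(1+|x|)$. We assume $a=\sup_na_n<\infty$ and $1<\alpha<\infty$. Constants do not depend on $n$, but may depend on a small parameter $\varepsilon>0$.

### 4.1. Density estimates and examples

Let $\mathcal M$ be the family of all the measures $\eta_n$, $\widehat\eta_n$ and $\mathbb Em_n$. Put $V(x)=e^{(1-\varepsilon)x^2/2}$.

**Lemma 4.1.** *Every $\mu\in\mathcal M$ satisfies $\mu(V)\le C$ and $\mu(dy)\ge c\,e^{-y^2/2-C|y|}dy$.*

*Proof.* A Gaussian integration gives

$$KV(x)=\varepsilon^{-1/2}e^{(1-\varepsilon)b(x)^2/(2\varepsilon)}\le Ce^{C|x|}\le\frac{V(x)}{2a}+C'.\tag{13}$$

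Both $\mu_n=\eta_n$ and $\mu_n=\mathbb Em_n$ satisfy $a^{-1}\mu_nK\le\mu_{n+1}\le a\mu_nK$. The first bound follows by induction. It provides a compact interval with mass at least $1/2$ under every $\mu_n$. Since $b$ is bounded there, the second bound follows. Finally, $a^{-1}\eta_n\le\widehat\eta_n\le a\eta_n$. $\square$

**Lemma 4.2.** *For $n\ge1$, $\|k_n(x,\cdot)\|_\alpha\le Ce^{(\alpha-1+\varepsilon)b(x)^2/2}$. Moreover, if $\mu\in\mathcal M$, $z\ge0$ and $u=\inf_{[z,z+1]}|b|$, then*

$$\Big\|\int\mu(dx)\,k_n(x,\cdot)^{\otimes r}\Big\|_\alpha\ge c^r\exp\Big(\frac{r(\alpha-1-\varepsilon)u^2}2-\frac{(1+\varepsilon)z^2}2\Big).$$

*Proof.* By the lower bound on $\eta_n$,

$$\|k_n(x,\cdot)\|_\alpha^\alpha\le Ce^{\alpha(\alpha-1)b(x)^2/2}\int e^{-(y-\alpha b(x))^2/2+C|y|}\,dy.$$

The integral is at most $Ce^{C|b(x)|}$, which proves the first claim.

For the second, let $\psi(y)=e^{t|y|}$ with $t=(\alpha-1)u$. On $[z,z+1]$ we have $K\psi\ge e^{tu+t^2/2}$. Lemma 4.1, with a parameter $\varepsilon'$, gives $\|\psi\|_{\alpha',\eta_n}\le Ce^{\alpha't^2/(2-2\varepsilon')}$. Since $\alpha'-1=1/(\alpha-1)$, a small enough $\varepsilon'$ yields

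$$K\psi/\|\psi\|_{\alpha',\eta_n}\ge c\,e^{(\alpha-1-\varepsilon)u^2/2}\quad\text{on }[z,z+1].$$

Test against $\psi^{\otimes r}$ and use $\mu([z,z+1])\ge ce^{-(1+\varepsilon)z^2/2}$. $\square$

**Example 4.3.** Suppose that $b(x)^2/\log|x|\to\tau\in(0,\infty)$, and let $2\le\alpha<\infty$ and $\theta=(\alpha-1)\tau/4$. Then

$$\sigma_n(r)^{1/r}=r^{\theta+o(1)}.$$

The lower bound is Lemma 4.2 with $z=\sqrt r$. The upper bound follows from $\sigma_n(r)\le\int\widehat\eta_{n-1}(dx)\|k_n(x,\cdot)\|_\alpha^r$ and the Gaussian moments given by Lemma 4.1.

If $\theta<1$, Theorem 1.1 gives convergence for all $q=o(N)$, although $(\mathscr K)_1$ fails. If $\theta\ge1$, Theorem 1.1 and (5) give the critical size $N^{1/\theta+o(1)}$.

Suppose instead that $K$ is used to observe standard Gaussian founders after $n\ge2$ generations with constant fitness. Theorem 1.4 and (6) then give the smaller critical size $N^{1/(1+\theta)+o(1)}$.

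### 4.2. Uniform estimates

**Lemma 4.4.** *For each $A>0$ there is $c>0$ such that, for all large $N$, $2\le r\le A\log N$ and $|\varphi|\le1$,*

$$\sup_n\|\widehat m_n(\varphi)-\widehat\eta_n(\varphi)\|_{r,\mathbb P}\le N^{-c}.$$

*Proof.* For two probabilities on $E_n$,

$$(\widehat\mu-\widehat\nu)(\varphi)=(\mu-\nu)\big(g_n(\varphi-\widehat\nu(\varphi))\big)/\mu(g_n).\tag{14}$$

So it suffices to treat $m_n-\eta_n$.

*Forgetting.* Let $\Phi_{p,n}$ be the Feynman–Kac flow from time $p$ to time $n=p+t$. We show that for every $M$ there is $c_M>0$ such that, for $t\ge1$,

$$|\Phi_{p,n}(\mu)(\varphi)-\Phi_{p,n}(\nu)(\varphi)|\le2e^{-c_Mt}+2e^{-Mt}\mu(e^{|x|})\,\nu(e^{|x|}).\tag{15}$$

Let $z_i=(x_i,x_i')$, $0\le i\le t$, be a pair of independent $K$-chains started from $\mu\otimes\nu$. The difference in (15) is the mean of $\varphi(x_t)-\varphi(x'_t)$ under the law reweighted by $\prod_{i<t}g_{p+i}(x_i)g_{p+i}(x'_i)$.

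The transition density $P$ of the pair is at most $1$. Let $\Lambda=[-h,h]^2$. On $\Lambda\times\Lambda$, $P$ is at least some $\vartheta\in(0,1)$. Hence

$$P=\vartheta1_{\Lambda\times\Lambda}+P',\qquad0\le P'\le(1-\vartheta1_{\Lambda\times\Lambda})P.$$

Expand the product of the $t$ transitions. A term with the factor $\vartheta1_{\Lambda\times\Lambda}$ at step $i$ contributes zero, as one sees by exchanging the two coordinates of $z_i,\dots,z_t$. Let $J$ count the steps with both endpoints in $\Lambda$. The remaining term is at most

$$2(1-\vartheta)^{t/2}+2a^{2t}\,\mathbb P(J<t/2),$$

where the probability refers to the unweighted chains.

If $J<t/2$, more than $t/4$ of the $z_i$ lie outside $\Lambda$, so $\sum_i(|x_i|+|x_i'|)\ge ht/4$. On the other hand, $|b(x)|\le|x|/2+C$. Therefore

$$\tfrac12\sum_{i=0}^t|x_i|\le|x_0|+\sum_{i=1}^t(C+|\zeta_i|),$$

where the $\zeta_i$ are the Gaussian innovations. Markov's inequality gives $\mathbb P(J<t/2)\le C^te^{-ht/8}\mu(e^{|x|})\nu(e^{|x|})$, with $C$ independent of $h$. Taking $h$ large proves (15).

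*Sampling errors.* Condition on generation $p$. By Hoeffding's inequality, each later generation adds an $\mathbb L_r$ error of at most $C\sqrt{r/N}$. By (14), each step multiplies the previous error by at most $2a^2$. Hence

$$\|m_n(\varphi)-\Phi_{p,n}(m_p)(\varphi)\|_{r,\mathbb P}\le C(3a^2)^t\sqrt{r/N}.$$

The same recursion gives this bound for $m_n(\varphi)-\eta_n(\varphi)$ when $n\le t$.

Choose $t=\lfloor\log N/(4\log(3a^2))\rfloor$. For $n>t$, apply (15) to $m_p$ and $\eta_p$. By Jensen's inequality and Lemma 4.1,

$$\|m_p(e^{|x|})\|_{r,\mathbb P}\le e^{Cr}\le N^{CA}.$$

A large enough $M$ absorbs this factor. $\square$

*Proof of Theorem 1.3.* Put $\beta=(\alpha-1)\tau/2$, so that $q_*=2/\beta^2$.

*Above the threshold.* Combine the first inequality in (5) with Lemma 4.2, taking $r=q$ and $z=\beta q$. For large $q$, uniformly in $n$,

$$\log\|\rho_n^{N,q}\|_\alpha\ge\big(\beta^2/2-O(\varepsilon)\big)q^2-q\log N.$$

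By assumption, $\log N\le\beta^2q/(2+2\delta)$. A small $\varepsilon$ gives the second assertion.

*Below the threshold.* By monotonicity we may take $q=\lfloor(1-\delta)q_*\log N\rfloor$. Let $\Theta=\|f_n-1\|_\alpha$, a random variable. Expanding $f_n^{\otimes q}$ gives

$$\Delta_n^{N,q}\le\mathbb E(1+\Theta)^q-1\le(1+\|\Theta\|_{q,\mathbb P})^q-1.$$

It is therefore enough to prove $\|\Theta\|_{q,\mathbb P}\le N^{-c}$. We have $f_n-1=(\widehat m_{n-1}-\widehat\eta_{n-1})(k_n)$, and we split this integral at $|x|=L$, where $L=(\log N)^{2/3}$.

For $|x|\le L$, Lemma 4.1 gives $k_n(x,y)\le Ce^{C\sqrt L|y|}$. This envelope has $\mathbb L_\alpha(\eta_n)$ norm at most $e^{CL}=N^{o(1)}$. Apply Lemma 4.4 for each $y$, and then Minkowski's inequality, which is valid once $q\ge\alpha$. This part contributes at most $N^{-c+o(1)}$.

By Lemma 4.2, the part $|x|>L$ contributes at most $a\,m_{n-1}(\psi)+\widehat\eta_{n-1}(\psi)$ to $\Theta$, where

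$$\psi(x)=Ce^{(\beta+\varepsilon)|x|}1_{|x|>L}.$$

Put $\gamma=(\beta+\varepsilon)^2/(2-4\varepsilon)$. The inequality $j(\beta+\varepsilon)|x|\le\gamma j^2+(1-2\varepsilon)x^2/2$ shows that

$$\psi^j\le C^je^{\gamma j^2}e^{-\varepsilon L^2/2}\,V\qquad(j\ge1).$$

In particular, $\widehat\eta_{n-1}(\psi)$ decays faster than any power of $N$.

Given the past, the particles of generation $n-1$ are i.i.d. with law $\nu=\widehat m_{n-2}K$, or $\nu=\eta_0$ if $n=1$. By (13), Jensen's inequality and Lemma 4.1, $\mathbb E\,\nu(V)^l\le e^{Cl^2}\le e^{Cql}$ for $1\le l\le q$. Hence

$$\mathbb E\,m_{n-1}(\psi)^q\le N^{-q}\sum_{\pi\in\Pi_q}N^{|\pi|}\,\mathbb E\prod_{B\in\pi}\nu(\psi^{|B|})\le\frac{C^qe^{\gamma q^2}}{N^q}\sum_{\pi\in\Pi_q}\big(Ne^{Cq-\varepsilon L^2/2}\big)^{|\pi|}.$$

Since $L^2=(\log N)^{4/3}$, the last bracket is at most $1$ for large $N$. There are at most $q^q$ partitions, so

$$\|m_{n-1}(\psi)\|_{q,\mathbb P}\le Cq\,e^{\gamma q}/N.$$

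For small $\varepsilon$ we have $\gamma q\le(1-\delta/2)\log N$. All the bounds are uniform in $n$, and the first assertion follows. $\square$

## References

[1] BELL, E. T. (1938). The iterated exponential integers. *Ann. of Math.* **39** 539–557.

[2] BEN AROUS, G. and ZEITOUNI, O. (1999). Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.* **35** 85–102.

[3] CHAN, H. P., DEL MORAL, P. and JASRA, A. (2014). A sharp first order analysis of Feynman–Kac particle models. arXiv:1411.3800.

[4] DEL MORAL, P. (2004). *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications.* Springer, New York.

[5] DEL MORAL, P., DOUCET, A. and PETERS, G. W. (2007). Sharp propagation of chaos estimates for Feynman–Kac particle models. *Theory Probab. Appl.* **51** 459–485.

[6] DEL MORAL, P. and MICLO, L. (2001). Genealogies and increasing propagation of chaos for Feynman–Kac and genetic models. *Ann. Appl. Probab.* **11** 1166–1198.

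[7] DEL MORAL, P., PATRAS, F. and RUBENTHALER, S. (2009). Tree based functional expansions for Feynman–Kac particle models. *Ann. Appl. Probab.* **19** 778–825.

[8] DOUC, R., FORT, G., MOULINES, E. and PRIOURET, P. (2009). Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.* **119** 1235–1256.

[9] HESS-CHILDS, E. and ROWAN, K. (2025). Higher-order propagation of chaos in $L^2$ for interacting diffusions. *Probab. Math. Phys.* **6**.

[10] KARJALAINEN, J., LEE, A., SINGH, S. S. and VIHOLA, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

[11] KLEPTSYNA, M. L. and VERETENNIKOV, A. YU. (2008). On discrete time ergodic filters with wrong initial data. *Probab. Theory Related Fields* **141** 411–444.

[12] LACKER, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.* **4** 377–432.

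[13] RIO, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22** 146–163.

[14] ZHANG, M. S. (2026). Sharp propagation of chaos in Rényi divergence. arXiv:2601.10076.
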